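\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emm}{\varepsilon_N^{[m]}}
\newcommand{\eup}{\overline{\varepsilon}_N^{[m]}}
\newcommand{\elo}{\underline{\varepsilon}_N^{[m]}}
\newcommand{\gm}{\gamma_N^{[m]}}
\newcommand{\stir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}
\title{Multiple Stopping and Last-Success Problems\\ with an Unknown Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker observes independent Bernoulli trials with known success probabilities, the first of which equals one, and may select at most $m$ trials. The aim is to select the last success, but the number of trials is known only to be at most $N$. Hill and Krengel solved this minimax problem for the secretary odds and $m=1$. We treat every $m$ through a duality in which the trials are inspected in reverse order. It gives an exact variational formula for the minimax value and a least favorable horizon, and it brackets the value between two single-stopping problems. Let $S$ count the successes in all $N$ trials and let $\mu=E[S]$. The minimax winning probability is within $(2\mu)^{-1/2}$ of $\min\{1,m/\mu\}$. If the success probabilities after the first are at most $1/2$, the minimax losing probability agrees with $P(S=m+1\mid S\le m+1)$ up to absolute constant factors, for all $m<N$. In the secretary problem a phase transition occurs at $m=\log N$. For $m=o(\log N)$ the value is $m/(H_N+e-2+o(1))$, where $H_N$ is the harmonic number. For $m=\log N+x\sqrt{\log N}$ the losing probability is asymptotic to $\Ec(x)/\sqrt{\log N}$, where $\Ec$ is given by an optimal stopping problem for Brownian motion.
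\end{abstract}

\medskip
\noindent{\itshape Keywords:} multiple stopping; odds problem; secretary problem; random horizon; minimax; time reversal.

\smallskip
\noindent{\itshape 2020 Mathematics Subject Classification:} 60G40; 62L15; 62C20.

\section{Introduction}
In a last-success problem one watches a sequence of Bernoulli trials and tries to recognize the final success when it occurs. For independent trials with known probabilities, Bruss~\cite{bruss} solved the problem with one selection, and Ano, Kakinuma and Miyoshi~\cite{akm} found the optimal rule with $m$ selections. Matsui and Ano~\cite{ma} proved that, if the probability of no success is small enough, the winning probability is at least the limiting value of the $m$-choice secretary problem of Gilbert and Mosteller~\cite{gm}. This sharp bound depends only on $m$.

Less is known when the number of trials is uncertain. Presman and Sonin~\cite{ps} introduced a random horizon, and Kurushima and Ano~\cite{ka} extended their threshold theorem to several selections. Ano~\cite{ano} recently computed, for each fixed $m$, the limiting value of the secretary problem with a uniformly distributed horizon. These multiple-selection results take the law of the horizon as known and rely on a single-crossing condition. They leave open the counterpart of the Matsui--Ano theorem: what can $m$ selections guarantee against every horizon law? For the secretary problem with $m=1$, Abdel-Hamid, Bather and Trustrum~\cite{abt} described the admissible rules, and Hill and Krengel~\cite{hk} determined the minimax value over horizons at most $N$, which is asymptotic to $1/\log N$. We know of no corresponding result for $m\ge2$. Other recent work refines the known-horizon asymptotics for fixed $m$~\cite{gs} or treats unknown odds~\cite{pain}.

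Let $I_1,\ldots,I_N$ be independent with $P(I_i=1)=p_i>0$. We take $p_1=1$, so that a last success always exists, and study
\begin{align*}
 \gm:=\max\ \min_{1\le h\le N}P(\text{the last success among }I_1,\ldots,I_h\text{ is selected}),
\end{align*}
where the maximum is over randomized rules with at most $m$ selections. Put $\emm:=1-\gm$, $S:=\sum_iI_i$ and $\mu:=E[S]$. The number $\gm$ is also the best lower bound on the optimal winning probability that holds for every independent random horizon bounded by $N$.

Our method is a time reversal. Theorem~\ref{th:dual} shows that prescribed selection probabilities can be achieved with $m$ rights exactly when no adaptive inspection of the trials, in reverse order, finds too many successes. This yields an exact formula for $\emm$ (Theorem~\ref{th:exact}). It also reduces the problem, up to one term in a denominator, to single stopping. If $T_j$ is the number of successes among the last $j$ trials, then
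\begin{align}\label{sandwich}
 \max_\tau\frac{E(T_\tau-m)^+}{1+E[T_\tau]}\ \le\ \emm\ \le\ \max_\tau\frac{E(T_\tau-m)^+}{E[T_\tau]},
\end{align}
where $\tau$ ranges over the stopping times of $(T_j)$ with values in $\{1,\ldots,N\}$.

Section~\ref{sec:app} draws the consequences. For all such trials, a guarantee $\gamma\in(0,1)$ requires at least $\gamma\mu$ selections, and any $m\ge\gamma\mu+\gamma/(1-\gamma)$ suffices (Theorem~\ref{th:first}). If $p_i\le1/2$ for $i\ge2$, then $\emm$ is within absolute constant factors of $P(S=m+1\mid S\le m+1)$ for all $1\le m<N$ (Theorem~\ref{th:uniform}). For the secretary odds $p_i=1/i$, Theorem~\ref{th:secretary} gives, as $N\to\infty$,
\begin{align*}
 \gm&=\frac{m}{H_N+e-2+o(1)}&&\text{if }m=o(\log N),\\
 \gm&\to c&&\text{if }m/\log N\to c\le1,\\
 \emm&\sim\frac{\Ec(x)}{\sqrt{\log N}}&&\text{if }(m-\log N)/\sqrt{\log N}\to x,\\
 \emm&=N^{-(c\log c-c+1)+o(1)}&&\text{if }m/\log N\to c\in(1,\infty).
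\end{align*}
Here $H_N=\sum_{i\le N}1/i$, and $\Ec$ is the Brownian stopping value defined in \eqref{Edef}. We do not obtain a closed form for $\Ec$, and in the last regime we determine $\emm$ only up to constant factors.

The rule behind our upper bounds comes from online contention resolution. It is the ``magician'' of Alaei~\cite{alaei}, which Jiang, Ma and Zhang~\cite{jmz} proved optimal for accepting all successes with a common probability. What we add is the backward description of its performance, and lower bounds that hold for every rule when the horizon is unknown.

\section{Multiple Stopping and Time Reversal}\label{sec:theory}
\subsection{Single stopping}
Throughout this section, $I_1,\ldots,I_N$ are independent Bernoulli variables with $0<p_i\le1$, and $q_i:=1-p_i$. We do not yet require $p_1=1$. As above, $S=\sum_iI_i$ and $\mu=E[S]$, and we put $\sigma^2:=\operatorname{Var}S$.

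A \emph{rule} is a sequence $A_1,\ldots,A_N$ with values in $\{0,1\}$ such that $A_i\le I_i$, and $A_i$ is a function of $I_1,\ldots,I_i$ and of an auxiliary random element independent of the trials. Trial $i$ is selected when $A_i=1$. Write $K_i:=A_1+\cdots+A_i$, with $K_0:=0$. We call the rule an \emph{$m$-rule} if $K_N\le m$ a.s.; it is then a vector of at most $m$ randomized stopping times. Its \emph{acceptance probabilities} are $\pi_i:=P(A_i=1\mid I_i=1)$.

With one right, $P(K_{i-1}=0)=1-\sum_{j<i}p_j\pi_j$, and $K_{i-1}$ is independent of $I_i$. Hence a nonnegative sequence $(\pi_i)$ arises from a $1$-rule if and only if
\begin{align*}
 \pi_i+\sum_{j<i}p_j\pi_j\le1,\qquad i=1,\ldots,N.
\end{align*}
Linear descriptions of this kind underlie \cite{abt,hk}. With several rights, the acceptance probabilities no longer determine the law of $K_{i-1}$, and another description is needed.

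\subsection{Multiple stopping}
Call $\rho\in[0,\infty)^N$ \emph{$m$-attainable} if some $m$-rule satisfies
\begin{align}\label{reject}
 P(I_i=1,\ A_i=0)\le\rho_i,\qquad i=1,\ldots,N.
\end{align}
The \emph{quantile rule} for $\rho$ rejects a success when unusually many selections have already been made; cf.~\cite{alaei,jmz}. At time $i$, use $K_{i-1}$ and a fresh uniform variable to define an event $R_i$ such that
\begin{align*}
 P(R_i)=\min\{1,\rho_i/p_i\},\qquad \{K_{i-1}>k\}\subset R_i\subset\{K_{i-1}\ge k\}\ \text{ for some integer }k,
\end{align*}
and set $A_i:=I_i\one_{R_i^c}$. This rule satisfies \eqref{reject}, but it need not be an $m$-rule. For $y\in\mathbb Z$, define $u_0(y):=(-y)^+$ and
\begin{align}\label{urec}
 u_i(y):=\max\bigl\{u_{i-1}(y),\ p_iu_{i-1}(y-1)+q_iu_{i-1}(y)-\rho_i\bigr\}.
\end{align}

\begin{lemma}\label{lem:quantile}
Every rule satisfying \eqref{reject} has $E(K_i-y)^+\ge u_i(y)$ for all $i$ and $y$. For the quantile rule equality holds, and
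\begin{align}\label{increment}
 u_i(y)-u_{i-1}(y)=\bigl(p_iP(K_{i-1}\ge y)-\rho_i\bigr)^+.
\end{align}
\end{lemma}
\begin{proof}
Put $v_i(y):=E(K_i-y)^+$. Then $v_{i-1}(y-1)-v_{i-1}(y)=P(K_{i-1}\ge y)$, and
\begin{align*}
 v_i(y)-v_{i-1}(y)=P(A_i=1,\ K_{i-1}\ge y)\ge\bigl(p_iP(K_{i-1}\ge y)-\rho_i\bigr)^+.
\end{align*}
For the quantile rule this is an equality, because $R_i$ and $\{K_{i-1}\ge y\}$ are nested events independent of $I_i$. Thus $v_i$ satisfies \eqref{urec} with ``$\ge$'' in general, and with equality for the quantile rule. The right-hand side of \eqref{urec} is nondecreasing in $u_{i-1}$, so the lemma follows by induction.
\end{proof}

The recursion \eqref{urec} runs forward in time, but it is the dynamic programming equation of a problem that runs backward. A \emph{backward plan} visits the indices $N,N-1,\ldots,1$ in turn. At index $i$ it decides whether to inspect $I_i$, using only the outcomes inspected so far and independent randomization. We identify the plan with the random set $J$ of inspected indices and put $S_J:=\sum_{i\in J}I_i$.

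\begin{theorem}\label{th:dual}
A vector $\rho$ is $m$-attainable if and only if
\begin{align}\label{dualineq}
 E(S_J-m)^+\le\sum_{i=1}^N\rho_iP(i\in J)
\end{align}
for every backward plan $J$. In that case the quantile rule for $\rho$ is an $m$-rule.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:quantile}, $\rho$ is $m$-attainable if and only if $u_N(m)=0$, and then the quantile rule has $K_N\le m$ a.s. Now maximize $E[(S_J-m)^+-\sum_{i\in J}\rho_i]$ over backward plans. Suppose that the indices $i,\ldots,1$ remain and that $m-y$ successes have been found. For $i=0$ the reward is $(-y)^+$. For $i\ge1$, the two terms in \eqref{urec} correspond to skipping and to inspecting trial $i$. The maximum therefore equals $u_N(m)$. The empty plan earns zero, so $u_N(m)=0$ is equivalent to \eqref{dualineq}.
\end{proof}

\subsection{Constant acceptance probabilities}
Let $\eup$ be the least $\eps\in[0,1]$ for which $(\eps p_i)_{i\le N}$ is $m$-attainable. Thus $1-\eup$ is the largest probability with which an $m$-rule can accept every success. Put
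\begin{align*}
 T_j:=I_N+\cdots+I_{N-j+1},\qquad \nu_j:=E[T_j],
\end{align*}
and let $\T$ be the set of stopping times of $(T_j)$ with values in $\{1,\ldots,N\}$. Wald's identity gives $E[T_\tau]=E[\nu_\tau]$. Each $\tau\in\T$ defines the backward plan that inspects the last $\tau$ trials. When the acceptance probability is constant, no other plans are needed.

\begin{theorem}\label{th:stop}
For every $m\ge1$,
\begin{align*}
 \eup=\max_{\tau\in\T}\frac{E(T_\tau-m)^+}{E[T_\tau]}=\max_{\tau\in\T}\frac{E[(S-m)^+\one_{\{\tau=N\}}]}{E[T_\tau]}.
\end{align*}
\end{theorem}
\begin{proof}
The second maximum is at most the first, and the first is at most $\eup$ by Theorem~\ref{th:dual}. For the converse, take $\eps\in[0,1]$ and $\rho_i=\eps p_i$, and consider the quantile rule. We claim that
\begin{align}\label{urec2}
 u_i(y)=\bigl(p_iu_{i-1}(y-1)+q_iu_{i-1}(y)-\eps p_i\bigr)^+.
\end{align}
If $u_{i-1}(y)=0$, this is \eqref{urec}. Suppose that $u_{i-1}(y)>0$. Then either $y<0$, or $u_j(y)>u_{j-1}(y)$ for some $j<i$. In the second case \eqref{increment} gives $P(K_{j-1}\ge y)>\eps$. Since $K$ is nondecreasing, $P(K_{i-1}\ge y)\ge\eps$ in both cases. The second term in \eqref{urec} is then the larger one, and \eqref{urec2} follows.

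Equation \eqref{urec2} is the dynamic programming equation for stopping $(T_j)$ when the only reward is $(S-m)^+$ at time $N$ and the cost is $\eps\nu_\tau$. Hence
\begin{align*}
 u_N(m)=\Bigl(\max_{\tau\in\T}E\bigl[(S-m)^+\one_{\{\tau=N\}}-\eps\nu_\tau\bigr]\Bigr)^+,
\end{align*}
which vanishes when $\eps$ equals the second maximum.
\end{proof}

Explicit estimates come from a traveling wave that dominates \eqref{urec}. For $\theta>0$, put
\begin{align*}
 F_\theta(z):=z^+-\frac{1-e^{-\theta z^+}}{\theta},\qquad z\in\mathbb R.
\end{align*}
This function is convex, nondecreasing and $C^1$, and $F_\theta(z)\ge(z-1/\theta)^+$. For $\beta\in(0,1)$, let $\theta(\beta)$ be the positive solution of $\beta=(1-e^{-\theta})/\theta$. Since $\beta=\int_0^1e^{-\theta s}\,ds$, we have $\beta\ge e^{-\theta}$ and $1-\beta\le\theta/2$. Therefore
\begin{align}\label{thetabound}
 \frac1{\theta(\beta)}\le\frac{\min\{\beta,1/2\}}{1-\beta}.
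\end{align}

\begin{lemma}\label{lem:wave}
Let $0\le\pi_i\le\beta<1$ for all $i$, with $\beta>0$, and put $\theta=\theta(\beta)$. The quantile rule for $\rho_i=p_i(1-\pi_i)$ satisfies
\begin{align*}
 E(K_i-y)^+\le F_\theta\bigl(E[K_i]+1/\theta-y\bigr),\qquad 0\le i\le N,\quad y\in\mathbb Z.
\end{align*}
\end{lemma}
\begin{proof}
Write $F=F_\theta$. The case $i=0$ follows from $F(z)\ge(z-1/\theta)^+$. For every $z$,
\begin{align*}
 F(z+1)-F(z)\le1-\beta\bigl(1-F'(z)\bigr)\le1-\pi_i+\pi_iF'(z).
\end{align*}
Indeed, the first relation is an equality for $z\ge0$, and for $z<0$ it follows from $F(z+1)\le F(1)=1-\beta$. By convexity,
\begin{align*}
 p_iF(z+1)+q_iF(z)-\rho_i\le F(z)+p_i\pi_iF'(z)\le F(z+p_i\pi_i).
\end{align*}
Also $F(z)\le F(z+p_i\pi_i)$. Since $E[K_i]=E[K_{i-1}]+p_i\pi_i$, the bound passes from $i-1$ to $i$ in \eqref{urec}.
\end{proof}

\begin{corollary}\label{cor:wave}
If $0<\gamma<1$ and $m\ge\gamma\mu+\min\{\gamma,1/2\}/(1-\gamma)$, then $\eup\le1-\gamma$. In particular, $\eup\le(1-m/\mu)^++(2\mu)^{-1/2}$.
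\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:wave} with $\pi_i=\beta=\gamma$. By \eqref{thetabound}, $E(K_N-m)^+=0$. For the second assertion, let $\eps$ denote the stated bound; we may assume $\eps<1$. Then $(1-\eps)\mu+1/(2\eps)\le\min\{m,\mu\}$, so the first assertion applies with $\gamma=1-\eps$.
\end{proof}

\subsection{Brownian limit}
Let $W$ be a standard Brownian motion. For $x\in\mathbb R$, define
\begin{align}\label{Edef}
 \Ec(x):=\sup_\tau\frac{E[(W_1-x)^+\one_{\{\tau=1\}}]}{E[\tau]},
\end{align}
where $\tau$ ranges over the stopping times of $W$ with $0\le\tau\le1$ and $E[\tau]>0$.

\begin{lemma}\label{lem:E}
The function $\Ec$ is convex, nonincreasing and continuous, and
\begin{align*}
 E(W_1-x)^+\le\Ec(x)\le\frac{\sqrt{x^2+2}-x}{2}.
\end{align*}
Moreover, $0.626<\sqrt{\pi/8}\le\Ec(0)\le1/\sqrt2<0.708$.
\end{lemma}
\begin{proof}
The choice $\tau=1$ gives the first lower bound. Let $\lambda:=(\sqrt{x^2+2}-x)/2$, so that $x=1/(2\lambda)-\lambda$, and put $F:=F_{2\lambda}$. Then $\frac12F''+\lambda F'=\lambda\one_{(0,\infty)}$ away from $0$. It\^o's formula gives $E[F(W_\tau+\lambda\tau)]\le\lambda E[\tau]$. Since $F\ge0$ and $F(W_1+\lambda)\ge(W_1-x)^+$, we obtain $\Ec(x)\le\lambda$. As a finite supremum of convex nonincreasing functions, $\Ec$ is convex, nonincreasing and continuous.

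Finally, let $\tau$ be the hitting time of $-a<0$, truncated at $1$. Optional sampling gives $E[(W_1+a)\one_{\{\tau=1\}}]=a$, so the numerator in \eqref{Edef} at $x=0$ is at least $a(1-P(\tau=1))$. For $t<1$ we have $P(\tau>t)=P(|W_t|<a)\le2a/\sqrt{2\pi t}$. Hence $E[\tau]\le4a/\sqrt{2\pi}$, and $P(\tau=1)\to0$ as $a\downarrow0$. The ratio therefore has lower limit at least $\sqrt{\pi/8}$.
\end{proof}

Consider a sequence of problems in which $N$, $m$ and the $p_i$ may all vary. Suppose that, for some fixed $p\in[0,1)$ and $x\in\mathbb R$,
\begin{align}\tag{B}\label{B}
 \mu\to\infty,\qquad\sum_{i=1}^Np_i|p_i-p|=o(\mu),\qquad\frac{m-\mu}{\sigma}\to x.
\end{align}
The first two conditions hold for the secretary odds, with $p=0$, and for homogeneous trials. Alongside $\eup$ we consider
\begin{align*}
 \elo:=\max_{\tau\in\T}\frac{E(T_\tau-m)^+}{1+E[T_\tau]}\le\eup.
\end{align*}

\begin{theorem}\label{th:brown}
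Under \eqref{B}, both $(\mu/\sigma)\,\elo$ and $(\mu/\sigma)\,\eup$ converge to $\Ec(x)$.
\end{theorem}
\begin{proof}
Put $t_j:=\nu_j/\mu$, $Z_j:=(T_j-\nu_j)/\sigma$ and $x':=(m-\mu)/\sigma$, with $t_0=Z_0=0$. By \eqref{B}, $\sigma^2\sim(1-p)\mu$, and $\operatorname{Var}Z_j=t_j+o(1)$ uniformly in $j$. Fix $\lambda>0$ and define the stopping values
\begin{align*}
 U_j(z)&:=\sup_{j\le\tau\le N}E\bigl[(z+Z_N-Z_j-x')^+\one_{\{\tau=N\}}-\lambda(t_\tau-t_j)\bigr],\\
 U(t,z)&:=\sup_{0\le\tau\le1-t}E\bigl[(z+W_{1-t}-x)^+\one_{\{\tau=1-t\}}-\lambda\tau\bigr].
\end{align*}
Both are nonnegative and nondecreasing in $z$. By Brownian scaling, for $t<1$,
\begin{align}\label{zeroset}
 U(t,z)=0\quad\Longleftrightarrow\quad\lambda\ge\frac1{\sqrt{1-t}}\,\Ec\Bigl(\frac{x-z}{\sqrt{1-t}}\Bigr).
\end{align}

\medskip\noindent\textit{Step 1. Convergence of the values.}
We show that $\kappa:=\sup_{j,z}|U_j(z)-U(t_j,z)|\to0$. Fix an integer $L$. Given $j$, divide the indices from $j$ to $N$ into at most $L$ blocks, over each of which $t$ increases by at most $1/L+1/\mu$. In both problems, allow stopping only at the endpoints of the blocks. Postponing a stop to the next endpoint cannot reduce the terminal reward, so each value changes by at most $\lambda(1/L+1/\mu)$.

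The restricted values arise from $(z-x')^+$ and $(z-x)^+$ by at most $L$ operations
\begin{align*}
 f\mapsto\bigl(E[f(\,\cdot+\xi)]-\lambda\Delta t\bigr)^+,
\end{align*}
where $\xi$ is the increment of $Z$ or of $W$ over a block of duration $\Delta t$. These operations preserve the Lipschitz constant $1$ and do not increase uniform distances. Hence the restricted values differ by at most $|x'-x|$ plus the sum of the Wasserstein distances between corresponding increments.

For independent centered summands $\xi_l$ of total variance $v>0$, the Wasserstein distance from their sum to the normal law of variance $v$ is at most $\sum_lE|\xi_l|^3/v$; see~\cite{goldstein}. Here this is at most $1/\sigma$. Since $v=\Delta t+o(1)$, each distance tends to zero, uniformly over the blocks. Thus $\limsup\kappa\le2\lambda/L$, and $L$ is arbitrary.

\medskip\noindent\textit{Step 2. Lower bound.}
Let $\lambda<\Ec(x)$. By \eqref{zeroset} and Step~1, eventually $U_0(0)\ge c$ for some constant $c>0$. Thus some $\tau\in\T$ satisfies
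\begin{align*}
 E(T_\tau-m)^+\ge\frac{\lambda\sigma}{\mu}\Bigl(E[T_\tau]+\frac{c\mu}{\lambda}\Bigr).
\end{align*}
As $\mu\to\infty$, we have $\elo\ge\lambda\sigma/\mu$ eventually.

\medskip\noindent\textit{Step 3. Upper bound.}
Let $\lambda>\Ec(x)$. Step~1 gives only $U_0(0)\to0$, whereas we need $U_0(0)=0$. We use a probabilistic form of the nondegeneracy argument for obstacle problems. By \eqref{zeroset} and the continuity of $\Ec$, there is $r\in(0,1/4)$ such that $U(t,z)=0$ whenever $t\le2r$ and $z\le2r$. Let $\chi$ be the first $j$ with $t_j\ge r$ or $Z_j\ge r$. Eventually $t_\chi\le2r$ and $Z_\chi\le2r$, so that $U_\chi(Z_\chi)\le\kappa$. For $\tau\in\T$, the Markov property at $\chi$ gives
\begin{align*}
 E\bigl[(Z_N-x')^+\one_{\{\tau=N\}}-\lambda t_\tau\bigr]\le\kappa P(\tau\ge\chi)-\lambda E[t_{\tau\wedge\chi}].
\end{align*}
Since $p_iq_i\le p_i$, optional sampling yields $E[Z_{\tau\wedge\chi}^2]\le(\mu/\sigma^2)E[t_{\tau\wedge\chi}]$. Markov's inequality then gives
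\begin{align*}
 P(\tau\ge\chi)\le P(t_{\tau\wedge\chi}\ge r)+P(Z_{\tau\wedge\chi}\ge r)
 \le\Bigl(\frac1r+\frac{\mu}{\sigma^2r^2}\Bigr)E[t_{\tau\wedge\chi}].
\end{align*}
The factor in parentheses is bounded and $\kappa\to0$. Eventually, therefore, every $\tau$ has a nonpositive expected reward. Theorem~\ref{th:stop} now gives $\eup\le\lambda\sigma/\mu$.
\end{proof}

\begin{remark}
Let $\gamma_k^*$ be the infimum of $1-\overline\eps_N^{[k]}$ over all trial sequences with $\mu\le k$. Alaei~\cite{alaei} proved $\gamma_k^*\ge1-(k+3)^{-1/2}$, and Jiang, Ma and Zhang~\cite{jmz} characterized $\gamma_k^*$ for each $k$ by differential equations. As a by-product, for which we claim no priority, we obtain
\begin{align*}
 1-\gamma_k^*\le(2k)^{-1/2},\qquad\sqrt k\,(1-\gamma_k^*)\to\Ec(0).
\end{align*}
The inequality follows from Corollary~\ref{cor:wave}. For the limit, note that appending a trial cannot decrease $\overline\eps_N^{[k]}$. Neither can splitting a trial into two with probability $p_i/2$ each, by \eqref{urec2} and the convexity of $u_{i-1}$. Hence the infimum may be restricted to sequences with $\mu=k$ and $\max_ip_i\le1/k$, to which Theorem~\ref{th:brown} applies.
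\end{remark}

\section{Applications: Last-Success Problems with an Unknown Horizon}\label{sec:app}
From now on, $p_1=1$ and $1\le m<N$. For $i\le h$, put $Q_{ih}:=\prod_{j=i+1}^hq_j$. Then $\sum_{i\le h}p_iQ_{ih}=1$.

\subsection{The minimax value}
Before the horizon is reached, the decision maker learns only that it has not yet been reached. A strategy is therefore an $m$-rule for all $N$ trials, interrupted at the horizon. Let $\rho_i:=P(I_i=1,A_i=0)$. Future trials are independent of past decisions, so the probability of losing with horizon $h$ is
\begin{align}\label{Mh}
 M_h=\sum_{i=1}^h\rho_iQ_{ih}=q_hM_{h-1}+\rho_h,\qquad M_0:=0.
\end{align}
Thus $\emm=\min\max_hM_h$, the minimum being over $m$-rules. If the horizon $N_0$ is independent of the trials and has a known law $\delta_h=P(N_0=h)$ on $\{1,\ldots,N\}$, the optimal winning probability is
\begin{align*}
 P_N^{[m]}(\mathrm{win})=1-\min\sum_h\delta_hM_h.
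\end{align*}

Weights on horizons correspond to weights on trials. Given $w_1,\ldots,w_N$, put $a_i:=\sum_{h\ge i}w_hQ_{ih}$. Equivalently, $w_h=a_h-q_{h+1}a_{h+1}$ for $h<N$, and $w_N=a_N$. Then
\begin{align}\label{weights}
 \sum_hw_hM_h=\sum_ia_i\rho_i,\qquad\sum_hw_h=\sum_ia_ip_i.
\end{align}
For a backward plan $J$, define $a_i^J:=\max_{h\ge i}Q_{ih}P(h\in J)$. This is the least majorant of $P(i\in J)$ whose corresponding weights $w_h^J$ are nonnegative.

\begin{theorem}\label{th:exact}
We have
\begin{align*}
 \emm=\max_J\frac{E(S_J-m)^+}{\sum_ip_ia_i^J},
\end{align*}
where $J$ ranges over the backward plans that are not a.s.\ empty. Every independent horizon with values in $\{1,\ldots,N\}$ satisfies $P_N^{[m]}(\mathrm{win})\ge\gm$. Equality holds when $\delta_h$ is proportional to $w_h^J$ for a maximizing plan $J$. Some quantile rule is minimax.
\end{theorem}
\begin{proof}
For any $m$-rule and any plan, \eqref{dualineq} and \eqref{weights} give
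\begin{align*}
 E(S_J-m)^+\le\sum_ia_i^J\rho_i=\sum_hw_h^JM_h.
\end{align*}
Hence, under the law proportional to $w^J$, every rule loses with probability at least the displayed ratio.

Conversely, by Theorem~\ref{th:dual}, $\emm$ is the value of a finite linear program. One minimizes $\eps$ subject to $\rho\ge0$, to $\sum_{i\le h}\rho_iQ_{ih}\le\eps$ for all $h$, and to \eqref{dualineq} for all nonrandomized plans. The quantile rule of an optimal $\rho$ is minimax. By duality, there are $w_h\ge0$ with sum one, and $y_J\ge0$, such that
\begin{align*}
 \sum_Jy_JP(i\in J)\le a_i=\sum_{h\ge i}w_hQ_{ih},\qquad\sum_Jy_JE(S_J-m)^+=\emm.
\end{align*}
Since $m<N$, we have $\emm>0$, so $Y:=\sum_Jy_J>0$. Let $J^*$ choose the plan $J$ with probability $y_J/Y$. Then $a_i^{J^*}\le a_i/Y$, and \eqref{weights} gives $\sum_ip_ia_i^{J^*}\le1/Y$. The ratio for $J^*$ is therefore at least $\emm$. Finally, a minimax rule wins with probability at least $\gm$ under every horizon law.
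\end{proof}

The next theorem contains \eqref{sandwich} and locates the transition at $m=\mu$.

\begin{theorem}\label{th:first}
We have
\begin{align}\label{sandwich2}
 \max\Bigl\{\elo,\ \frac{E(S-m)^+}{\mu}\Bigr\}\le\emm\le\eup.
\end{align}
Consequently:
\begin{enumerate}
 \item[(a)] $\min\{1,m/\mu\}-(2\mu)^{-1/2}\le\gm\le\min\{1,m/\mu\}$.
 \item[(b)] For $\gamma\in(0,1)$, the guarantee $\gm\ge\gamma$ requires $m\ge\gamma\mu$, and it holds whenever $m\ge\gamma\mu+\gamma/(1-\gamma)$.
 \item[(c)] Under \eqref{B}, $(\mu/\sigma)\,\emm\to\Ec(x)$. The quantile rule with constant acceptance probability $1-\eup$ attains this limit.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\rho_i\le\eps p_i$ for all $i$, then $M_h\le\eps$ for all $h$. This proves the upper bound. Conversely, suppose that an $m$-rule has $M_h\le\eps$ for all $h$. By \eqref{Mh}, $\rho_i=M_i-M_{i-1}+p_iM_{i-1}$. Summing over the last $j$ trials gives
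\begin{align*}
 \sum_{i>N-j}\rho_i=M_N-M_{N-j}+\sum_{i>N-j}p_iM_{i-1}\le\eps(1+\nu_j).
\end{align*}
For $j=N$ the bound improves to $\eps\mu$, because $M_0=0$ and $p_1=1$. Applying \eqref{dualineq} to the plan that inspects the last $\tau$ trials gives $E(T_\tau-m)^+\le\eps(1+E[T_\tau])$. Applying it to the plan that inspects all trials gives $E(S-m)^+\le\eps\mu$. This proves \eqref{sandwich2}.

Parts (a) and (b) follow from $E(S-m)^+\ge(\mu-m)^+$ and Corollary~\ref{cor:wave}. Part (c) follows from Theorem~\ref{th:brown}.
\end{proof}

\begin{example}
A constant acceptance probability need not be exactly minimax. Let $N=3$, $m=2$ and $p_i=1/i$. Consider the plan that inspects trials $3,2,1$ until it meets a failure. It has $E(S_J-2)^+=1/6$ and $E[S_J]=2/3$, so $\overline\eps_3^{[2]}\ge1/4$. On the other hand, $a^J=(1/3,2/3,1)$ and $\sum_ip_ia_i^J=1$, so $\eps_3^{[2]}\ge1/6$. Selecting the first two successes attains $1/6$.
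\end{example}

\subsection{A uniform estimate}
Write $f_k:=P(S=k)$ and $B_k:=P(S=k\mid S\le k)$. For a Poisson variable, $B_k$ would be Erlang's loss formula. It turns out to govern the minimax losing probability over the whole range of $m$.

\begin{theorem}\label{th:uniform}
There is an absolute constant $c_0>0$ such that, if $p_i\le1/2$ for all $i\ge2$, then
\begin{align*}
 c_0\,B_{m+1}\le\emm\le3\,B_{m+1},\qquad1\le m<N.
\end{align*}
\end{theorem}

We use three classical facts about a sum $S$ of independent Bernoulli variables with mean $\mu$.
\begin{enumerate}
 \item[(i)] The sequence $(f_l)$ is log-concave. For integers $l$, we have $f_{l-1}\le f_l$ if $l\le\mu$, and $f_{l+1}\le f_l$ if $l\ge\mu$ (Darroch~\cite{darroch}, Samuels~\cite{samuels}).
 \item[(ii)] $P(S\le l)\ge1/2$ for every integer $l\ge\mu$ (Jogdeo and Samuels~\cite{js}).
 \item[(iii)] If $G$ is an increasing event in the summands, then $P(G\mid S=l)$ is nondecreasing in $l$ on the support of $S$ (Efron~\cite{efron}).
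\end{enumerate}
Let $P_s$ be the law of independent trials with probabilities $p_i(s):=p_ie^s/(q_i+p_ie^s)$, and put $\mu(s):=\sum_ip_i(s)$. Then $P_s(S=l)$ is proportional to $e^{sl}f_l$, and the conditional law of the trials given $S$ does not depend on $s$. Under the hypothesis of the theorem,
\begin{align}\label{tiltvar}
 p_i'(s)=p_i(s)\bigl(1-p_i(s)\bigr)\ge e^{-|s|}p_iq_i\ge p_i/4,\qquad i\ge2,\quad|s|\le\log2.
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\medskip\noindent\textit{Step 1. Upper bound.}
We construct a rule whose selections have the law of $(I_i)$ conditioned on $S\le m$. This device appears in contention resolution; see Aminian, Niazadeh and Nuti~\cite{ann}. Under the conditioned law, if $l$ ones have occurred before time $i$, a one occurs at time $i$ with probability
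\begin{align*}
 p_i\,\frac{P(I_{i+1}+\cdots+I_N\le m-l-1)}{P(I_i+\cdots+I_N\le m-l)}.
\end{align*}
The fraction is at most one. Accepting a success with that probability when $K_{i-1}=l$ therefore gives the desired $m$-rule. It satisfies
\begin{align*}
 \rho_i=p_i-P(I_i=1\mid S\le m)=p_i\,P(S=m,\ I_i=0\mid S\le m)\le p_iB_m.
\end{align*}
Hence $\emm\le B_m$. Selecting the first $m$ successes shows that also $\emm\le P(S>m)$.

Put $\alpha:=f_{m+1}/f_m$. If $\alpha\ge1/2$, then $B_{m+1}=\alpha B_m/(1+\alpha B_m)\ge B_m/3$. If $\alpha<1/2$, log-concavity gives $P(S>m)\le2f_{m+1}\le2B_{m+1}$. This proves the upper bound.

\medskip\noindent\textit{Step 2. A local estimate.}
Put $k:=m+1$, $D:=E(S-m)^+$ and
\begin{align*}
 \eta:=\min\Bigl\{1,\ \frac{|k-\mu|}{\mu}+\frac1{\sqrt\mu}\Bigr\}.
\end{align*}
We claim that
\begin{align}\label{local}
 B_k\le C\eta,\qquad f_k\le C\eta^2D.
\end{align}
If $\eta>1/12$, this follows from $B_k\le1$ and $f_k\le D$. Suppose that $\eta\le1/12$. Then $\mu\ge2$, and \eqref{tiltvar} gives $\mu'(s)\ge(\mu-1)/4\ge\mu/8$ for $|s|\le8\eta$. Therefore
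\begin{align*}
 \mu(-8\eta)\le\mu-\eta\mu,\qquad\mu(8\eta)\ge\mu+\eta\mu.
\end{align*}
Since $1/\eta\le\sqrt\mu$, every integer $k+j$ with $|j|\le1/\eta$ lies between these two means. Applying (i) under $P_{8\eta}$ and under $P_{-8\eta}$, we get
\begin{align*}
 f_{k+j}\ge e^{-8\eta|j|}f_k\ge e^{-8}f_k,\qquad|j|\le1/\eta.
\end{align*}
Summation gives $P(S\le k)\ge e^{-8}f_k/\eta$ and $D=\sum_{j\ge0}(j+1)f_{k+j}\ge e^{-8}f_k/(2\eta^2)$. This proves \eqref{local}.

\medskip\noindent\textit{Step 3. Lower bound when $k\le\mu+\sqrt\mu$.}
Here we use $\emm\ge D/\mu$ from \eqref{sandwich2}. Suppose first that $k\le\mu$. Then $\mu\ge2$ and $\sigma^2\ge(\mu-1)/2\ge\mu/4\ge1/2$. Hence $E(S-\mu)^4\le3\sigma^4+\sigma^2\le5\sigma^4$, and H\"older's inequality gives $E|S-\mu|\ge\sigma/\sqrt5$. Thus $D\ge E(S-\mu)^+\ge\sqrt\mu/9$. Since also $D\ge\mu-k$, we obtain $\emm\ge\eta/10\ge cB_k$.

If $\mu<k\le\mu+\sqrt\mu$, then $\eta^2\le4/\mu$. By (ii) and \eqref{local}, $B_k\le2f_k\le CD/\mu\le C\emm$.

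\medskip\noindent\textit{Step 4. Lower bound when $k>\mu+\sqrt\mu$.}
We now stop the reversed trials by a sequential probability ratio test. Put $\zeta:=\min\{1,(k-\mu)/\mu\}$ and $s:=\log(1+\zeta)$. Then $\zeta\ge\eta/2$, $\zeta\log2\le s\le\log2$ and $\mu(s)\le e^s\mu\le k$. Let
\begin{align*}
 L_j:=\prod_{i>N-j}\frac{e^{sI_i}}{q_i+p_ie^s},\qquad\tau:=\min\bigl(\{j:L_j<1/4\}\cup\{N\}\bigr).
\end{align*}
The event $G:=\{\tau=N\}$ is increasing, and $P_s(G^c)=E[L_\tau\one_{\{\tau<N\}}]\le1/4$. By (ii), $P_s(G\cap\{S\le k\})\ge1/4$. Hence $P(G\mid S=l)\ge1/4$ for some $l\le k$, and by (iii) for all $l$ with $k\le l\le N$. It follows that
\begin{align*}
 E(T_\tau-m)^+\ge D/4.
\end{align*}

It remains to bound $E[T_\tau]$. Each factor of $L$ is at least $e^{-s}\ge1/2$, so $L_\tau\ge1/8$. Put $d_i:=\log(q_i+p_ie^s)-sp_i$. Wald's identity gives
\begin{align*}
 E\Bigl[\sum_{i>N-\tau}d_i\Bigr]=-E[\log L_\tau]\le\log8.
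\end{align*}
We have $d_1=0$, and by \eqref{tiltvar}, $d_i=\int_0^s(s-v)p_i'(v)\,dv\ge s^2p_i/8$ for $i\ge2$. Therefore $1+E[T_\tau]\le2+8(\log8)/s^2\le C/\eta^2$. Finally, \eqref{sandwich2}, \eqref{local} and (ii) give
\begin{align*}
 \emm\ge c\,\eta^2D\ge c\,f_k\ge c\,B_k.\qquad\qedhere
\end{align*}
\end{proof}

\subsection{The secretary problem}
In the secretary problem the successes are the records, which are independent with $p_i=1/i$. The best of the first $h$ candidates is the last record among them. The relative ranks of the non-records provide only independent randomization, so our rules include all rules based on relative ranks. Here
\begin{align*}
 \mu=H_N,\qquad\sigma^2=H_N+O(1),\qquad Q_{ih}=\frac ih,\qquad f_k=\frac1{N!}\stir Nk,
\end{align*}
where $\stir Nk$ is the unsigned Stirling number of the first kind. We write $a\asymp b$ when $a/b$ lies between two positive constants.

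\begin{theorem}\label{th:secretary}
Let $p_i=1/i$. For all $1\le m<N$, with absolute constants,
\begin{align}\label{stirling}
 \emm\asymp\stir N{m+1}\Big/\sum_{k=1}^{m+1}\stir Nk.
\end{align}
As $N\to\infty$, the following hold.
\begin{enumerate}
 \item[(a)] Uniformly for $1\le m\le H_N/4$,
 \begin{align*}
  \frac m{\gm}=H_N+e-2+O\bigl(N^{-1/(4m)}\bigr).
 \end{align*}
 \item[(b)] If $m/\log N\to c\in[0,\infty]$, then $\gm\to\min\{1,c\}$.
 \item[(c)] If $(m-\log N)/\sqrt{\log N}\to x\in\mathbb R$, then $\sqrt{\log N}\;\emm\to\Ec(x)$.
 \item[(d)] For fixed $C>1$ and $\log N\le m\le C\log N$, with constants depending only on $C$,
 \begin{align*}
  \emm\asymp\frac{(\log N)^m}{N\,m!}.
 \end{align*}
 In particular, $\emm=N^{-(c\log c-c+1)+o(1)}$ if $m/\log N\to c\in(1,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Estimate \eqref{stirling} is Theorem~\ref{th:uniform}, and parts (b) and (c) follow from Theorem~\ref{th:first}. In the range of (d) we have $m+1\ge H_N$, so the fact (ii) gives $B_{m+1}\asymp f_{m+1}$. Part (d) then follows from the expansion
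\begin{align*}
 f_{m+1}=\frac{(\log N)^m}{N\,m!}\Bigl(\frac1{\Gamma(1+m/\log N)}+o(1)\Bigr),
\end{align*}
which holds uniformly for $1\le m\le C\log N$; see Hwang~\cite{hwang}.

We prove (a), for large $N$. The horizon weights and the shape of the acceptance probabilities below are modeled on those of Hill and Krengel~\cite{hk} for $m=1$. The point is that $m$ rights can realize almost exactly $m$ times those probabilities. Let $i_*$ be the least positive integer with $\ell:=\sum_{j=i_*}^{N-1}1/j\le1$. Then $i_*=N/e+O(1)$ and $\ell=1+O(1/N)$.

\medskip\noindent\textit{Step 1. Upper bound on $\gm$.}
Take $a_i:=\max\{1,i/i_*\}$. The corresponding weights $w_h$ are nonnegative. By \eqref{weights}, a minimax rule satisfies
\begin{align*}
 \gm\sum_ia_ip_i\le\sum_hw_h(1-M_h)=E\Bigl[\sum_ia_iA_i\Bigr].
\end{align*}
Consider a single stopping time for the reward $a_iI_i$. Up to time $i_*$ this reward is at most one. After time $i_*$ it is $N/i_*$ times the usual secretary reward $(i/N)I_i$. The remaining odds sum to $\ell\le1$, so by the odds theorem~\cite{bruss} it is then optimal to take the first record, with expected reward $\ell$. Each of the $m$ selections therefore contributes at most one, and
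\begin{align*}
 \frac m{\gm}\ge\sum_ia_ip_i=H_{i_*}+\frac{N-i_*}{i_*}=H_N+e-2+O(1/N).
\end{align*}

\medskip\noindent\textit{Step 2. Choice of acceptance probabilities.}
Put
\begin{align*}
 b:=\frac{N-i_*}{i_*\ell}=e-1+O(1/N),\qquad\Lambda:=H_{i_*}+b=H_N+e-2+O(1/N).
\end{align*}
For large $N$ we have $1\le b\le2$ and $\Lambda\ge H_N$. Let $\beta:=2m/\Lambda\le1/2$ and $\theta:=\theta(\beta)$. By \eqref{thetabound}, $\theta\ge\Lambda/(4m)\ge1$. Put $\kappa:=e^{-\theta}/\theta$ and $g:=(m-\kappa)/\Lambda$, and define
\begin{align*}
 \pi_i:=\begin{cases}g,&i\le i_*,\\ g\,b\,i_*/(i-1),&i>i_*.\end{cases}
\end{align*}
Then $\pi_i\le\beta$. After $i_*$ the sequence $\pi_i$ decreases and has average $g$. Hence a rule with these acceptance probabilities satisfies
\begin{align*}
 1-M_h=\frac1h\sum_{i\le h}\pi_i\ge g,\qquad h=1,\ldots,N.
\end{align*}
Moreover,
\begin{align}\label{budget}
 \pi_i+\sum_{j<i}p_j\pi_j\le g\Lambda=m-\kappa.
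\end{align}
For $i\le i_*$ this holds because $b\ge1$. For $i>i_*$ the sum telescopes and equality holds.

\medskip\noindent\textit{Step 3. The quantile rule uses at most $m$ selections.}
Consider the quantile rule for $\rho_i=p_i(1-\pi_i)$, and put $z:=E[K_{i-1}]+1/\theta-m+1$. By Lemma~\ref{lem:wave},
\begin{align*}
 P(K_{i-1}\ge m)\le E(K_{i-1}-m+1)^+\le F_\theta(z).
\end{align*}
If $z\le1$, then $F_\theta(z)\le F_\theta(1)=1-\beta\le1-\pi_i$. If $z>1$, then \eqref{budget} gives
\begin{align*}
 F_\theta(z)=z-\frac1\theta+\frac{e^{-\theta z}}\theta\le E[K_{i-1}]-m+1+\kappa\le1-\pi_i.
\end{align*}
By \eqref{increment}, $u_i(m)=u_{i-1}(m)$ for every $i$. Thus $u_N(m)=0$, and the quantile rule is an $m$-rule. Consequently $\gm\ge g$. Since $\kappa\le1/2$ and $\theta\ge\Lambda/(4m)$,
\begin{align*}
 \frac m{\gm}\le\frac\Lambda{1-\kappa/m}\le\Lambda+\frac{2\Lambda\kappa}m\le\Lambda+8e^{-\Lambda/(4m)}\le\Lambda+8N^{-1/(4m)}.
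\end{align*}
Together with Step~1, this proves (a).
\end{proof}

\end{document}
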